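\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\renewcommand\P{{\mathbb P}}
\newcommand\W{{\mathrm W}}
\newcommand\one{{\mathbf 1}}

\begin{document}

\begin{center}
\textbf{\LARGE On optimal matching of Gaussian samples,\\[2mm]
uniformly in the cost and the dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 6mm

\begin{abstract}
Let $\mu_n$ be the empirical measure of $n$ independent points with standard Gaussian law $\mu$ on $\R^d$, $d\geq3$. M.~Ledoux and J.-X.~Zhu proved that $\E(\W_p^p(\mu_n,\mu))$ is of order $n^{-p/d}$ for $1\le p<d$, with constants depending on $p$ and $d$. We show that, under one explicit map from $\mu$ to $\mu_n$, the displacement has the same tail as the distance to the nearest sample point, up to numerical constants. This map is thus of optimal order for all non-decreasing costs at once. The Kantorovich rates follow with constants independent of $n$, $d$ and $p$, including $p=\infty$ for two samples. In fixed dimension $d\geq 2$, we obtain explicit equivalents of the expected costs when $p\to\infty$, $p=o(\sqrt{\log n})$. Finally, the bottleneck matching distance between two Gaussian samples equals their Hausdorff distance with probability tending to one, and has Gumbel fluctuations.
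\end{abstract}

\section{Introduction and main results}\label{sec.1}

For a non-decreasing function $\varphi:[0,\infty)\to[0,\infty)$, the transportation cost between two measures $\alpha$ and $\beta$ on $\R^d$ of the same finite mass is
$$
\mathcal T_\varphi(\alpha,\beta)\,=\,\inf_\pi\int_{\R^d\times\R^d}\varphi\big(|x-y|\big)\,d\pi(x,y),
$$
where $\pi$ runs over the couplings of $\alpha$ and $\beta$ and $|\cdot|$ is the Euclidean norm. For $\varphi(r)=r^p$, $p\ge1$, this is the $p$-th power of the Kantorovich metric $\W_p$.

Let $\mu$ be the standard Gaussian measure on $\R^d$, and let $X$, $X_1,\dots,X_n$, $Y_1,\dots,Y_n$ be independent with law $\mu$. Set $\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}$ and $\nu_n=\frac1n\sum_{i=1}^n\delta_{Y_i}$. We study the cost of transporting $\mu_n$ to $\mu$ or to $\nu_n$. The second problem also makes sense for $p=\infty$, in the form of the bottleneck distance
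$$
\W_\infty(\mu_n,\nu_n)\,=\,\min_{\tau}\,\max_{1\le i\le n}|X_i-Y_{\tau(i)}|,
$$
the minimum being over permutations.

For uniform points in a cube, the subject goes back to the Ajtai--Koml\'os--Tusn\'ady theorem \cite{AKT84}; see \cite{GT21} and, on the two-dimensional torus, \cite{AGGT26} for limiting constants. In the cube, the order of the bottleneck distance was found in \cite{LS89,SY91}, the dependence on the dimension was examined in \cite{T92}, and rapidly growing costs were treated in \cite{T94} for $d\ge3$. See also \cite{MT16} for allocations to a Poisson process with optimal tail.

For Gaussian samples, we refer to \cite{BL19,BF20} in dimension one and to \cite{L17,T18,CP23} in dimension two. When $d\ge3$, the rate $n^{-p/d}$ was obtained in \cite{DSS13,FG15} for $p<\frac d2$. The main theorem of M.~Ledoux and J.-X.~Zhu \cite{LZ21} states that
\begin{equation}\label{eq.lz}
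\frac{c(p,d)}{n^{p/d}}\,\le\,\E\big(\W_p^p(\mu_n,\mu)\big)\,\le\,\frac{C(p,d)}{n^{p/d}}\,,\qquad 1\le p<d.
\end{equation}
The closest subsequent work is that of E.~Caglioti, M.~Goldman, F.~Pieroni and D.~Trevisan \cite{CGPT24}. For a class of radial laws containing $\mu$, they determine the rate as $n\to\infty$ for every fixed $p$ and $d$, and identify the prefactor when $p\le d$.

These Gaussian results concern one power cost in one dimension at a time. Our aim is to treat all costs and all dimensions together. Accordingly, $C,c>0$ denote \emph{numerical} constants, $A\lesssim B$ stands for $A\le CB$, and $A\approx B$ for $A\lesssim B\lesssim A$. Only in Sections~\ref{sec.6} and \ref{sec.7} may the constants depend on $d$. They never depend on $p$.

Any transport from $\mu$ to $\mu_n$ moves the point $X$ by at least
$$
\Delta\,=\,\min_{1\le i\le n}|X-X_i|.
$$
The first result shows that, for $d\geq3$, there is essentially no other obstruction. Put
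$$
L=\log n,\qquad r_0=\sqrt d\;n^{-1/d},\qquad F(u)=u^{-d}(1+\log_+u)^{\frac d2-1},\qquad\psi(r)=r\sqrt L+r^2,
$$
and define the non-increasing function
$$
H(r)\,=\,\begin{cases}1&\text{if }\ 0\le r<r_0,\\ F(r/r_0)\,e^{-\psi(r)}&\text{if }\ r\ge r_0.\end{cases}
$$

\begin{theorem}\label{thm.main}
There is a numerical constant $C$ with the following property. For $d\ge3$ and $n\ge1$, let $T$ be the map from $\mu$ to $\mu_n$ generated by the Ornstein--Uhlenbeck flow (Proposition~\ref{prop.flow}). Then, for every $r>0$,
\begin{equation}\label{eq.main}
\P\big(|T(X)-X|>Cr\big)\,\le\,H(r)\,\le\,2\,\P\big(\Delta>\tfrac r3\big).
\end{equation}
In particular, for every non-decreasing cost $\varphi$,
$$
\E\big(\varphi(\Delta)\big)\,\le\,\E\big(\mathcal T_\varphi(\mu_n,\mu)\big)\,\le\,\E\big(\varphi(|T(X)-X|)\big)\,\le\,2\,\E\big(\varphi(3C\Delta)\big).
$$
\end{theorem}

Such a comparison cannot hold in the plane, because of the Ajtai--Koml\'os--Tusn\'ady logarithm. For power costs, it leads to the following form of \eqref{eq.lz}.

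\begin{theorem}\label{thm.rates}
Let $d\ge3$, $n\ge1$ and $1\le p<\infty$. Set
$$
\ell\,=\,1+\frac{\log n}d\,,\qquad\kappa\,=\,\min\Big(\ell\,,\frac{\max(p,d)}{|p-d|}\Big)
$$
($\kappa=\ell$ if $p=d$). Then, with numerical constants,
$$
\Big[\E\big(\W_p^p(\mu_n,\mu)\big)\Big]^{1/p}\,\approx\,
\begin{cases}
\sqrt{\kappa d}\;n^{-1/d}&\text{if }\ p\le d,\\[2mm]
\dfrac p{\sqrt{p+\log n}}\,\Big(\dfrac{\kappa\,\ell^{d-1}}n\Big)^{1/p}&\text{if }\ p\ge d.
\end{cases}
$$
The same holds with $\nu_n$ in place of $\mu$. Moreover,
\begin{equation}\label{eq.infty}
\E\big(\W_\infty(\mu_n,\nu_n)\big)\,\approx\,\frac d{\sqrt{d+\log n}}\,\log\Big(2+\frac{\log n}d\Big).
\end{equation}
\end{theorem}

For fixed $p$ and $d$, the first assertion gives the rates $n^{-p/d}$, $(\log n)^{d/2}/n$ and $(\log n)^{d-1-p/2}/n$ for $p<d$, $p=d$ and $p>d$ respectively. These are due to \cite{LZ21,CGPT24}, and the new point is the uniformity. For instance, the best upper constant in \eqref{eq.lz} satisfies $C(p,d)^{1/p}\approx d/\sqrt{d-p}$, and the transition at $p=d$ takes place in the window $|p-d|\lesssim d/\ell$.

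For large exponents the comparison with nearest neighbours becomes exact, also in dimension two. Denote by $|S^{d-1}|$ the area of the unit sphere, and define $R=R_n>0$ by
\begin{equation}\label{eq.R}
(2\pi)^{d/2}R^de^{R^2/2}=n,\qquad\text{so that}\qquad R^2=2\log n+O(\log\log n).
\end{equation}

\begin{theorem}\label{thm.largep}
Fix $d\ge2$, and let $p=p_n\to\infty$ with $p=o(\sqrt{\log n})$. Then, as $n\to\infty$,
$$
\E\big(\W_p^p(\mu_n,\mu)\big)\sim\tfrac32\,\Lambda,\qquad\E\big(\W_p^p(\mu_n,\nu_n)\big)\sim2\Lambda,
\qquad\text{where}\quad\Lambda=\frac{|S^{d-1}|\,\Gamma(p+1)}{(2\pi p)^{(d-1)/2}}\cdot\frac{R^{2d-2-p}}n\,.
$$
\end{theorem}

The exponent may grow arbitrarily slowly, but the theorem does not identify the constant for a fixed $p$.

\begin{theorem}\label{thm.gumbel}
Fix $d\ge2$. With probability tending to one, $\W_\infty(\mu_n,\nu_n)$ is equal to the Hausdorff distance between $\{X_1,\dots,X_n\}$ and $\{Y_1,\dots,Y_n\}$. For every $s\in\R$,
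$$
\P\Big(\sqrt{2\log n}\;\W_\infty(\mu_n,\nu_n)\le(d-1)\log\log n-\tfrac{d-1}2\log\log\log n+s\Big)\,\to\,\exp(-c_d\,e^{-s}),
$$
where $c_d=2\,|S^{d-1}|\big(\frac2{\pi(d-1)}\big)^{(d-1)/2}$.
\end{theorem}

The Gumbel law for the largest nearest neighbour distance within one Gaussian sample is due to M.~Penrose \cite{P98}, and our computation of the law of the Hausdorff distance is a two-sample version of his. The substance of Theorem~\ref{thm.gumbel} is that a perfect matching exists as soon as every point has a neighbour in the other sample.

Like those of \cite{L17,LZ21}, our arguments start from the heat kernel regularization of L.~Ambrosio, F.~Stra and D.~Trevisan \cite{AST19}. For Theorem~\ref{thm.main}, however, we neither localize nor linearize. We follow the trajectories of the Ornstein--Uhlenbeck evolution from $\mu_n$ all the way to $\mu$, a construction of F.~Otto and C.~Villani \cite{OV00} and of Y.-H.~Kim and E.~Milman \cite{KM12}. The velocity is a weighted average over the sample. Its high moments are therefore controlled by Jensen's inequality, and independence is needed only at the exponent $\frac52$. This is why no dependence on $p$ appears.

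Section~\ref{sec.2} gathers the kernel computations and Section~\ref{sec.3} the transportation tools. Theorems~\ref{thm.main} and \ref{thm.rates} are proved in Sections~\ref{sec.4} and \ref{sec.5}. Sections~\ref{sec.6} and \ref{sec.7}, which do not use these two theorems, are devoted to Theorems~\ref{thm.largep} and \ref{thm.gumbel}.

\section{Properties of the Mehler kernel}\label{sec.2}

We parametrize time by an angle $\theta\in(0,\frac\pi2]$ and write $a=\cos\theta$, $\sigma=\sin\theta$. Let $\xi$ be a standard Gaussian vector independent of the sample. The law of $ax+\sigma\xi$ has density
$$
K_\theta(x,y)\,=\,\frac1{\sigma^d}\exp\Big(\frac{|y|^2}2-\frac{|y-ax|^2}{2\sigma^2}\Big)
$$
with respect to $d\mu(y)$. This is the Mehler kernel, and it is symmetric in $x$ and $y$. For fixed $\theta$ and $y$, put
$$
\xi_i=\frac{X_i-ay}\sigma\,,\qquad b=\frac{e^{|y|^2/2}}{n\sigma^d}\,,\qquad U_i=\frac1nK_\theta(X_i,y)=b\,e^{-|\sigma y-a\xi_i|^2/2},
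$$
and
$$
f_\theta(y)=\sum_{i=1}^nU_i,\qquad M_\theta(y)=\frac1{f_\theta(y)}\sum_{i=1}^nU_i\,\xi_i.
$$
By symmetry of the kernel, for every non-negative or $\mu$-integrable function $\chi$,
\begin{equation}\label{eq.change}
\sum_{i=1}^n\E\big(U_i\,\chi(\xi_i)\big)\,=\,\E\big(\chi(\xi)\big).
\end{equation}
Thus $\E(f_\theta(y))=1$ and $\E(f_\theta(y)M_\theta(y))=0$. Jensen's inequality also gives
\begin{equation}\label{eq.jensen}
\E\big(f_\theta(y)|M_\theta(y)|^k\big)\,\le\,\E\big(|\xi|^k\big)\,\le\,(d+k)^{k/2},\qquad k\ge1.
\end{equation}
Next, $\E(e^{-|z-a\xi|^2})=(1+2a^2)^{-d/2}e^{-|z|^2/(1+2a^2)}\le e^{-|z|^2/3}$ for $z\in\R^d$. If $\chi$ is the constant $1$ or a coordinate function, and $2\le k\le3$, then \eqref{eq.change} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq.moments}
\sum_{i=1}^n\E\big(|U_i\chi(\xi_i)|^k\big)\,=\,b^{k-1}\,\E\Big(e^{-(k-1)|\sigma y-a\xi|^2/2}|\chi(\xi)|^k\Big)\,\lesssim\,b^{k-1}e^{-\sigma^2|y|^2/6}.
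\end{equation}

To integrate in $y$ we need the tail $G(w)=\P(\gamma\ge w)$, $w\in\R$, of $\gamma=|\xi|^2/2$. A translation in the Gamma integral shows that
$$
e^wG(w)\,=\,\E\Big[\Big(1+\frac w\gamma\Big)^{\frac d2-1}\Big],\qquad w\ge0.
$$
Hence $e^wG(w)$ is non-decreasing on $\R$. The integrand is convex in $\gamma$, the mean of $\gamma$ is $\frac d2$, and $1+\frac w\gamma\le(1+\frac wd)(1+\frac d\gamma)$. It follows that
\begin{equation}\label{eq.tail}
F(e^{w/d})\,=\,e^{-w}\Big(1+\frac wd\Big)^{\frac d2-1}\,\le\,G(w)\,\le\,e^dF(e^{w/d}),\qquad w\ge0.
\end{equation}
Since $G(w-s)\le e^sG(w)$ for $s\geq0$, we also have, for $k>1$,
\begin{equation}\label{eq.edge}
\int_{\R^d}\min\big(1,e^{k(|y|^2/2-w)}\big)d\mu(y)\,=\,\int_0^\infty ke^{-ks}G(w-s)\,ds\,\le\,\frac k{k-1}\,G(w).
\end{equation}
Finally, we record the elementary bound
\begin{equation}\label{eq.scaling}
F(\lambda u)\,\le\,\lambda^{-d}(1+\log_+\lambda)^{d/2}F(u),\qquad\lambda,u>0.
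\end{equation}

\section{Mass transportation bounds}\label{sec.3}

The first statement is the construction of \cite{OV00,KM12}, applied to an empirical measure.

\begin{proposition}\label{prop.flow}
Fix the sample, and let $Z_\theta(x)$, $0<\theta\le\frac\pi2$, solve
$$
\partial_\theta Z_\theta=-M_\theta(Z_\theta),\qquad Z_{\pi/2}(x)=x.
$$
Then $Z_\theta$ pushes $\mu$ forward to $f_\theta\mu$. The limit $T=\lim_{\theta\to0}Z_\theta$ exists $\mu$-almost everywhere and pushes $\mu$ forward to $\mu_n$, and
\begin{equation}\label{eq.length}
|T(x)-x|\,\le\,\int_0^{\pi/2}\big|M_\theta(Z_\theta(x))\big|\,d\theta.
\end{equation}
\end{proposition}

\begin{proof}
Let $I$ be uniform on $\{1,\dots,n\}$ and independent of $\xi$. The vector $y_\theta=\cos\theta\,X_I+\sin\theta\,\xi$ has law $f_\theta\mu$, and $\partial_\theta y_\theta=-(X_I-ay_\theta)/\sigma$. Therefore $\E(\partial_\theta y_\theta\,|\,y_\theta)=-M_\theta(y_\theta)$. So $f_\theta\mu$ solves the continuity equation with velocity $-M_\theta$, and
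$$
\int_{\R^d}|M_\theta|f_\theta\,d\mu\,\le\,\max_i|X_i|+\sqrt d.
$$
On each interval $[\varepsilon,\frac\pi2]$ the velocity is smooth and grows at most linearly in $y$. Its flow is thus globally defined, and carries $f_{\pi/2}\mu=\mu$ to $f_\theta\mu$ \cite[Proposition~8.1.8]{AGS08}. By the last display, the right-hand side of \eqref{eq.length} is $\mu$-integrable, so that $T$ exists and satisfies \eqref{eq.length}. Its law is the weak limit $\mu_n$ of $f_\theta\mu$.
\end{proof}

The second statement, used only in Section~\ref{sec.6}, is the dual Sobolev bound of \cite{L17}.

\begin{proposition}\label{prop.sobolev}
Let $\eta$ be a compactly supported probability measure, $f\ge0$ with $\int fd\eta=m>0$, and $1<q<\infty$ with conjugate exponent $q'$. If
$\int\phi\,(f-m)\,d\eta\le A\|\nabla\phi\|_{\mathrm L^{q'}(\eta)}$ for all smooth $\phi$, then $\W_q(f\eta,m\eta)\le q\,m^{\frac1q-1}A$.
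\end{proposition}

\begin{proof}
By the Hahn--Banach theorem, there is a vector field $j$ with $\|j\|_{\mathrm L^q(\eta)}\le A$ and $\int\phi(f-m)d\eta=\int\nabla\phi\cdot j\,d\eta$ for all smooth $\phi$. With $g_t=(1-t)m+tf$, the measures $g_t\eta$ solve the continuity equation with velocity $j/g_t$. The norm of this velocity in $\mathrm L^q(g_t\eta)$ is at most $((1-t)m)^{\frac1q-1}A$, and its integral over $t\in(0,1)$ bounds the distance \cite[Theorem~8.3.1]{AGS08}.
\end{proof}

\section{The case of a general cost}\label{sec.4}

This section proves Theorem~\ref{thm.main}. Below, $\|\cdot\|_q$ is the $\mathrm L^q$ norm with respect to both $X$ and the sample. The main step is a bound on the velocity.

\begin{proposition}\label{prop.velocity}
For $d\ge3$, $q\ge\frac{5d}6$ and $0<\theta\le\frac\pi2$,
$$
\big\|M_\theta(Z_\theta(X))\big\|_q\,\lesssim\,\sqrt q\,\Big(F(\theta n^{1/d})\,e^{-c\theta^2L}\Big)^{1/q}.
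$$
\end{proposition}

\begin{proof}
The $q$-th power of the left-hand side is $\int\E(f_\theta|M_\theta|^q)d\mu$. Fix $y$, write $f=f_\theta(y)$ and $M=M_\theta(y)$, and set $\tilde b=b\,e^{-\sigma^2|y|^2/9}$. Rosenthal's inequality \cite{R70} states that, for independent centered real variables $V_i$,
$$
\E\Big(\Big|\sum_iV_i\Big|^{5/2}\Big)\,\lesssim\,\Big(\sum_i\E(V_i^2)\Big)^{5/4}+\sum_i\E\big(|V_i|^{5/2}\big).
$$
Apply it to $f-1$ and to each coordinate $(fM)_j$ of $fM$. By \eqref{eq.moments} and the convexity inequality $(|fM|^2/d)^{5/4}\le\frac1d\sum_j|(fM)_j|^{5/2}$,
$$
\E\big(|f-1|^{5/2}\big)+\E\big(|fM/\sqrt d\,|^{5/2}\big)\,\lesssim\,\tilde b^{5/4}+\tilde b^{3/2}.
$$
Let $\overline M=\min(1,|M|/\sqrt d)$. If $f\ge\frac12$, then $f\overline M^{5/2}\lesssim|fM/\sqrt d|^{5/2}$. If $f<\frac12$, then $f\overline M^{5/2}\lesssim|f-1|^{5/2}$. As $\E(f)=1$, we get
$$
\E\big(f\,\overline M^{5/2}\big)\,\lesssim\,\min(1,\tilde b)^{5/4}.
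$$
The assumption $d\ge3$ ensures that $q\ge\frac52$, so that $|M|^q\le\overline M^{5/2}\max(\sqrt d,|M|)^q$. Use H\"older's inequality with exponents $\frac{10}9$ and $10$ for the probability measure $f\,d\P$, together with $\overline M\le1$ and \eqref{eq.jensen} for $k=10q$. This gives
\begin{equation}\label{eq.pointwise}
\E\big(f|M|^q\big)\,\le\,(Cq)^{q/2}\min(1,\tilde b)^{9/8}.
\end{equation}

It remains to integrate in $y$. Let $w=\log_+(n\sigma^d)$ and $\lambda=1-\frac{\sigma^2}{18}$. Then $\min(1,\tilde b)\le\min(1,e^{\lambda|y|^2/2-w})$ and $\frac98\lambda\ge\frac{17}{16}$. By \eqref{eq.edge} and \eqref{eq.tail},
$$
\int_{\R^d}\min(1,\tilde b)^{9/8}d\mu\,\le\,17\,G(w/\lambda)\,\le\,C^dF(e^{w/d})\,e^{-\sigma^2w/18}.
$$
Here $F(e^{w/d})\le F(\sigma n^{1/d})\le(\frac\pi2)^dF(\theta n^{1/d})$ by \eqref{eq.scaling}, and $\sigma^2w\ge\sigma^2(L+d\log\sigma)\ge\frac4{\pi^2}\theta^2L-d$. Since $C^{d/q}\lesssim1$, the proposition follows.
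\end{proof}

\noindent\textbf{Study of the first inequality in \eqref{eq.main}.}
We may assume $r\ge r_0$. Set $D=|T(X)-X|$ and $F_r=F(r/r_0)$.

Suppose first that $\psi(r)\le2d$. Let $D_1$ and $D_2$ be the contributions of $\theta\le r/\sqrt d$ and $\theta>r/\sqrt d$ to the integral \eqref{eq.length} at $x=X$. Apply Minkowski's inequality and Proposition~\ref{prop.velocity}, substitute $\theta=\lambda r/\sqrt d$, and use \eqref{eq.scaling}:
\begin{align*}
\|D_1\|_{2d}&\,\lesssim\,r\,F_r^{1/(2d)}\int_0^1\lambda^{-1/2}d\lambda\,\lesssim\,r\,F_r^{1/(2d)},\\
\|D_2\|_{5d/6}&\,\lesssim\,r\,F_r^{6/(5d)}\int_1^\infty\lambda^{-6/5}(1+\log\lambda)^{3/5}d\lambda\,\lesssim\,r\,F_r^{6/(5d)}.
\end{align*}
For a large enough numerical $C$, Markov's inequality gives $\P(D>Cr)\le e^{-2d}F_r\le H(r)$.

Suppose now that $q=\psi(r)>2d$, and substitute $\theta=\lambda r/\sqrt q$. Since $(q/d)^{d/q}\lesssim1$, \eqref{eq.scaling} shows that
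$$
F(\theta n^{1/d})^{1/q}\,\lesssim\,\lambda^{-d/q}(1+\log_+\lambda)\,F_r^{1/q}.
$$
Moreover $q=r(r+\sqrt L)$ and $L+q\ge\frac34(r+\sqrt L)^2$, so that $\theta^2L/q\ge\frac34\lambda^2-\theta^2\ge\frac34\lambda^2-3$. Consequently
$$
\|D\|_q\,\lesssim\,r\,F_r^{1/q}\int_0^\infty\lambda^{-d/q}(1+\log_+\lambda)\,e^{-c\lambda^2}d\lambda\,\lesssim\,r\,F_r^{1/q},
$$
and $\P(D>Cr)\le e^{-q}F_r=H(r)$.

\medskip
\noindent\textbf{Study of the second inequality in \eqref{eq.main}.}
Let $B(x,r)$ denote the closed Euclidean ball, and let $\Omega_r=\{x\,;\,n\mu(B(x,\frac r3))\le\frac12\}$. By the union bound, $\P(\Delta>\frac r3)\ge\frac12\mu(\Omega_r)$. It is thus enough to show that
\begin{equation}\label{eq.omega}
\mu(\Omega_r)\,\ge\,H(r).
\end{equation}
The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $(\sqrt e/3)^d\le\frac12$. Hence
$$
n\mu\big(B(x,\tfrac r3)\big)\,\le\,\tfrac12\,(r/r_0)^d\,e^{-(|x|-r/3)_+^2/2}.
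$$
If $r<r_0$, then $\Omega_r=\R^d$. Otherwise, put $w=d\log(r/r_0)=L+d\log(r/\sqrt d)\le L+r^2$. The set $\Omega_r$ contains $\{|x|\ge\sqrt{2w}+\frac r3\}$, and $\frac12(\sqrt{2w}+\frac r3)^2\le w+\psi(r)$. By \eqref{eq.tail},
$$
\mu(\Omega_r)\,\ge\,G\big(w+\psi(r)\big)\,\ge\,e^{-\psi(r)}G(w)\,\ge\,H(r).
$$
This proves \eqref{eq.main}. The assertion on $\varphi$ follows by integration of the tails, and Theorem~\ref{thm.main} is established.

\section{The case of power costs}\label{sec.5}

We deduce Theorem~\ref{thm.rates}. Let $I_p$ be the $\mathrm L^p$ norm of a random variable with tail $H$, that is
\begin{equation}\label{eq.Ip}
I_p^p\,=\,r_0^p+p\,r_0^p\int_0^\infty e^{(p-d)s}(1+s)^{\frac d2-1}e^{-\psi(r_0e^s)}ds.
\end{equation}
By Theorem~\ref{thm.main}, both $\|\W_p(\mu_n,\mu)\|_p$ and $\|\Delta\|_p$ are of order $I_p$. So is $\|\W_p(\mu_n,\nu_n)\|_p$, which lies between $\|\Delta\|_p$ and $2\|\W_p(\mu_n,\mu)\|_p$. We therefore have to evaluate \eqref{eq.Ip} up to a factor $e^{O(p)}$, the constant in $O(\cdot)$ being numerical.

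\medskip
\noindent\textbf{Study of $p\le d$.}
Assume first that $p\ge\frac d2$. We have $\psi(r_0e^s)\ge d\,e^{2(s-L/d)}\ge d(s-\ell)_+$. For either value of $\kappa$, it follows that $(d-p)s+\psi(r_0e^s)\ge\frac{ds}\kappa-d$. With $s=\kappa t$, the integral in \eqref{eq.Ip} is then at most
$$
e^d\kappa^{d/2}\int_0^\infty(1+t)^{d/2}e^{-dt}\,dt\,\le\,e^d\kappa^{d/2}.
$$
For $\frac\kappa4\le s\le\frac\kappa2$, we have $(d-p)s\le d$ and $r_0e^s\le\sqrt d\,e^{1-\ell/2}$, whence $\psi(r_0e^s)\lesssim d$. So the integral is at least $c^d\kappa^{d/2}$, and $I_p\approx r_0\,\kappa^{d/(2p)}$. Since $1\le\kappa^{(d-p)/(2p)}\le\kappa^{1/\kappa}\le2$, we conclude that $I_p\approx r_0\sqrt\kappa$.

If $p<\frac d2$, then $1\le\kappa\le2$ and $r_0\le I_p\le I_{d/2}\lesssim r_0$, with the same conclusion.

\medskip
\noindent\textbf{Study of $p\ge d$.}
Let $r_1=p/\sqrt{p+L}$ and $s_1=\log(r_1/r_0)$. Then $p\le\psi(r_1)\le2p$ and $1\le\ell r_1^2/d\le(p/d)^2$. Since $(p/d)^d\le e^p$, this yields
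\begin{equation}\label{eq.s1}
\frac{\ell-1}2\le s_1\le\frac{p\ell}d-1,\qquad e^{-ds_1}=e^{O(p)}\,\frac{\ell^{d/2}}n\,.
\end{equation}
Write $I_p^p=r_0^p+p\,r_1^pe^{-ds_1}A$, where
$$
A\,=\,\int_{-s_1}^\infty e^{(p-d)t}(1+s_1+t)^{\frac d2-1}e^{-\psi(r_1e^t)}dt.
$$
As $r_0^p\le r_1^pe^{-ds_1}$, it suffices to check that $A=e^{O(p)}\kappa\,\ell^{\frac d2-1}$. Separate $t\le0$ from $t\ge0$, where $\psi(r_1e^t)\ge pe^t$. This gives
$$
A\,\le\,(1+s_1)^{\frac d2-1}\Big[\min\Big(s_1,\frac1{p-d}\Big)+\int_0^\infty e^{p(t-e^t)}dt\Big]\,\le\,C^p\kappa\,\ell^{\frac d2-1}.
$$
Conversely, the interval $-\frac{\kappa-1}4\le t\le1$ lies in the domain of integration and has length at least $\frac\kappa4$. On it, $(p-d)t\ge-p$, $1+s_1+t\ge\frac\ell4$ and $\psi(r_1e^t)\lesssim p$. The lower bound on $A$ follows.

\medskip
\noindent\textbf{Study of $p=\infty$.}
Let $T'$ be the map associated with the second sample. Given both samples, the law of $(T(X),T'(X))$ is a coupling of $\mu_n$ and $\nu_n$, hence a mixture of matchings by Birkhoff's theorem. If $\W_\infty(\mu_n,\nu_n)>2Cr$, it must give mass at least $\frac1n$ to $\{|x-y|>2Cr\}$. By Theorem~\ref{thm.main},
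\begin{equation}\label{eq.birkhoff}
\P\big(\W_\infty(\mu_n,\nu_n)>2Cr\big)\,\le\,2nH(r).
\end{equation}
On the other hand, suppose that $nH(r)\ge1$. By \eqref{eq.omega}, some $Y_j$ falls in $\Omega_r$ with probability at least $1-\frac1e$. The first such point has no $X_i$ within distance $\frac r3$ with conditional probability at least $\frac12$. Hence $\E(\W_\infty(\mu_n,\nu_n))\gtrsim r$.

Take now $r_1=\sqrt{d/\ell}$, which corresponds to $p=d$ above. Then $2^{-d}\ell^{d-1}\le nF(r_1/r_0)\le\ell^{d-1}$. For $\lambda\ge1$ we get $nH(\lambda r_1)\le\ell^{d-1}e^{-\lambda d}$, and integration of \eqref{eq.birkhoff} gives $\E(\W_\infty(\mu_n,\nu_n))\lesssim r_1\log(1+\ell)$. For $1\le\lambda\le\ell$ we have $\psi(\lambda r_1)\le2\lambda d$, so that
$$
nH(\lambda r_1)\,\ge\,(2\lambda)^{-d}\ell^{d-1}e^{-2\lambda d}\,\ge\,\big(\ell^{2/3}e^{-3\lambda}\big)^d.
$$
If $\ell\ge e^{9/2}$, the choice $\lambda=\frac29\log\ell$ yields the matching lower bound. Otherwise $r=r_0/2\approx\sqrt d$ does. This proves \eqref{eq.infty}, and completes the proof of Theorem~\ref{thm.rates}.

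\section{The case $p\to\infty$}\label{sec.6}

From now on $d\ge2$ is fixed, constants may depend on $d$, and $n$ is large. We let $\alpha=\mu_n$, and $\beta$ is either $\mu$ or $\nu_n$. The atoms of $\alpha$ and $\beta$ are called sample points. In order to cover Section~\ref{sec.7} as well, we work with any sequence $q\to\infty$ such that $q=o(R)$, and put $h=\sqrt q$. The plan is to serve the outlying points first, in the cheapest possible way, and to show that what is left can be transported at negligible cost.

Define the height of $x$ as $u(x)=R(|x|-R)$, and set $N=|S^{d-1}|R^{2d-2}$. By \eqref{eq.R}, the Lebesgue density of $n\mu$ is $R^de^{v}$, where
$$
v(x)\,=\,\frac{R^2-|x|^2}2\,=\,-u(x)-\frac{u(x)^2}{2R^2}\,.
$$
The image of $n\mu$ under the height has density
\begin{equation}\label{eq.height}
N\Big(1+\frac u{R^2}\Big)^{d-1}e^{-u-u^2/(2R^2)}\,\lesssim\,Ne^{-u},\qquad u>-R^2,
\end{equation}
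and this density is $(1+o(1))Ne^{-u}$ uniformly for $|u|\le10q$. Similarly, uniformly for $|u(x)|\le10q$ and $0<t\le10q$,
\begin{equation}\label{eq.ball}
n\mu\big(B(x,t/R)\big)=(1+o(1))\,e^{-u(x)}V(t),\qquad V(t)=\int_{|z|\le t}e^{z_1}dz.
\end{equation}
Slicing the ball at $z_1=t-s$ shows that $V(t)\sim(2\pi t)^{(d-1)/2}e^t$ as $t\to\infty$. In particular $V(t)\gtrsim e^t$ for $t\ge1$.

Consider the two balls and the shell
$$
B_0=\{u\le-2h\},\qquad B_1=\{u<-h\},\qquad S=\{\tfrac34q\le u\le2q\}.
$$
Let $\rho=R-2h/R$ be the radius of $B_0$, and $\Pi$ the nearest point projection onto $B_0$. The next statement relies on localization and dual Sobolev norms, in the spirit of \cite{L17,GT21,CGPT24}. Its feature is that the measures may be thinned arbitrarily outside $B_1$.

\begin{proposition}\label{prop.interior}
There is a random variable $\zeta$ with $n\,\E(\zeta^q)\le N(C/R)^q$ such that
$$
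\W_q(\Pi_\#\alpha',\Pi_\#\beta')\,\le\,\zeta
$$
for all measures $\alpha',\beta'$ of equal mass satisfying $\alpha|_{B_1}\le\alpha'\le\alpha$ and $\beta|_{B_1}\le\beta'\le\beta$.
\end{proposition}

\begin{proof}
Since $\mu(B_1)\to1$, the event $\{\alpha(B_1)<\frac12\}$ has probability at most $e^{-cn}$, and on it we may take $\zeta=2R$. We thus assume that the common mass $m$ is at least $\frac12$.

For a measure $\eta$, let $\hat\eta$ be obtained by leaving $\eta|_{B_0}$ in place and spreading the mass at each $x\notin B_0$ uniformly over the segment $\{tx/|x|\,;\,\rho-\frac1R\le t\le\rho\}$. Let $A$ be the annulus swept by these segments. By \eqref{eq.height},
\begin{equation}\label{eq.hat}
\mu|_{B_0}\,\le\,\hat\mu\,\lesssim\,\mu|_{B_0},\qquad\widehat{\mu|_{B_1^c}}\,\lesssim\,e^{-h}\mu|_A.
\end{equation}
By the triangle inequality, it is enough to bound $\W_q(\Pi_\#\alpha',m\hat\mu)$. The argument for $\beta'$ is identical, without randomness if $\beta=\mu$.

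\emph{A weighted Poincar\'e inequality.} Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $s=q'\in(1,2]$. The field $j=\langle x\rangle^{s-2}x$ points outward on $\partial B_0$, and satisfies $\operatorname{div}j\le d$, $x\cdot j\ge\langle x\rangle^s-1$ and $|j|\le\langle x\rangle^{s-1}$. The divergence theorem for $|\phi|^se^{-|x|^2/2}j$ therefore gives, with norms in $\mathrm L^s(\mu|_{B_0})$,
$$
\|\langle x\rangle\phi\|^s\,\le\,(d+1)\|\phi\|^s+2\,\|\langle x\rangle\phi\|^{s-1}\|\nabla\phi\|.
$$
Hence $\|\langle x\rangle\phi\|\lesssim\|\phi\|+\|\nabla\phi\|$. The Gaussian inequality $\inf_{t\in\R}\|\phi-t\|_{\mathrm L^s(\mu)}\lesssim\|\nabla\phi\|_{\mathrm L^s(\mu)}$ holds uniformly in $s\in[1,2]$ \cite{P86}. It passes to $\mu$ conditioned on $B_0$, which is a $1$-Lipschitz image of $\mu$ \cite{C00}. In view of \eqref{eq.hat},
\begin{equation}\label{eq.poincare}
\|\langle x\rangle\phi\|_{\mathrm L^{q'}(\hat\mu)}\,\lesssim\,\|\nabla\phi\|_{\mathrm L^{q'}(\hat\mu)}\qquad\text{whenever }\int\phi\,d\hat\mu=0.
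\end{equation}

\emph{A partition.} On $B_0$ we have $v\ge\frac R2(R-|x|)\ge h$, and $\delta=R^{-1}e^{-v/(d+2)}$ is $\frac14$-Lipschitz. Choose a maximal family of disjoint balls $B(z,\delta(z))$ with $z\in B_0$. By maximality, $B_0$ can be partitioned into cells $Q$ with $B_0\cap B(z,\delta(z))\subset Q\subset B(z,3\delta(z))$. For every $x\in Q$,
$$
\operatorname{diam}Q\,\lesssim\,\delta(x),\qquad n\hat\mu(Q)\,\approx\,R^de^{v(x)}\delta(x)^d\,=\,(R\delta(x))^{-2}.
$$
Let $f$, $f'$ and $f''$ be equal on each $Q$ to $\hat\eta(Q)/\hat\mu(Q)$, for $\eta=\alpha$, $\alpha'$ and $\alpha|_{B_1^c}$ respectively. Then $f-f''\le f'\le f$, so that
$$
|f'-1|\,\le\,g:=|f-1|+f''.
$$
By Bernstein's inequality, a sum of independent $[0,1]$-valued variables with total mean $k$ deviates from $k$ by at most $C(\sqrt{qk}+q)$ in $\mathrm L^q$. Furthermore $\E(f)=1$. By \eqref{eq.hat}, $\E(f'')$ is at most $Ce^{-h}$ and vanishes outside the cells meeting $A$, on which $R\delta\gtrsim e^{-h}$. Consequently
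\begin{equation}\label{eq.g}
\big[\E(g(x)^q)\big]^{1/q}\,\lesssim\,qR\,\delta(x),\qquad x\in B_0.
\end{equation}

\emph{Conclusion.} We pass from $\Pi_\#\alpha'$ to $\widehat{\alpha'}$, then within the cells to $f'\hat\mu$, and finally to $m\hat\mu$. For $\phi$ of mean zero, $\int\phi(f'-m)d\hat\mu=\int\phi(f'-1)d\hat\mu$, so the last step is controlled by Proposition~\ref{prop.sobolev} and \eqref{eq.poincare}. Altogether
$$
\W_q(\Pi_\#\alpha',m\hat\mu)\,\lesssim\,\frac{\alpha(B_0^c)^{1/q}}R+\Big(\int\delta^qf\,d\hat\mu\Big)^{1/q}+q\,\Big\|\frac g{\langle x\rangle}\Big\|_{\mathrm L^q(\hat\mu)},
$$
and the right-hand side does not depend on $\alpha'$. For its first term, $n\mu(B_0^c)\lesssim Ne^{2h}\le NC^q$. For the other two, use \eqref{eq.g} and note that $q^2\le v^4$ and $R/\langle x\rangle\lesssim v$ on $B_0$. Thus
$$
\delta+\frac{q^2R\,\delta}{\langle x\rangle}\,\lesssim\,\frac1R\,e^{-v/(2d+4)}.
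$$
Once $q\ge4d+8$, the $q$-th moments of these two terms are at most $(C/R)^q\int e^{-2v}d\hat\mu$. Since $n\int e^{-2v}d\hat\mu\lesssim R^d\int_{|x|\le R}e^{-v}dx\lesssim N$, the proof is complete.
\end{proof}

To return from the projections to the points themselves, let $e_i(x)=\operatorname{dist}(x,B_i)$, $i=0,1$, and $\bar e=e_0\,(1+\one_{\{e_0>\rho\}})$. We claim that
\begin{equation}\label{eq.lift}
|x-y|\,\le\,\max\big(\bar e(x),\bar e(y)\big)+2\,|\Pi x-\Pi y|.
\end{equation}
Say $e_0(y)\le e_0(x)$. If $e_0(y)=0$ or $e_0(y)>\rho$, this follows from the triangle inequality. Otherwise use $x-y=(e_0(x)-e_0(y))\frac{\Pi x}\rho+(1+\frac{e_0(y)}\rho)(\Pi x-\Pi y)$.

\medskip
\noindent\textbf{The outlying points.}
Consider $x\in S$ as a point of one of the measures $\alpha,\beta$. Let $\eta_x$ be the portion of mass $\frac1n$ of the \emph{other} measure which is closest to $x$. It is the nearest atom if that measure is empirical, and the restriction of $\mu$ to a ball centered at $x$ otherwise. Call $x$ \emph{good} if
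\begin{itemize}
\item[(i)] no sample point of $S$, apart from $x$ itself, lies within distance $10q/R$ of $x$;
\item[(ii)] $\eta_x$ is carried by $B(x,e_1(x))$.
\end{itemize}
Note that $e_1(x)=(u(x)+h)/R\le3q/R$. For every $z\in\R^d$,
\begin{equation}\label{eq.sparse}
n\mu\big(S\cap B(z,10q/R)\big)\,\lesssim\,q^de^{-3q/4},
\end{equation}
while $n\mu(B(x,e_1(x)))\gtrsim e^h$ by \eqref{eq.ball}. Hence, conditionally on the position of $x$ if it is a sample point,
\begin{equation}\label{eq.good}
\P(x\text{ is not good})\,\le\,Cq^de^{-3q/4}+\exp(-ce^h)\,\le\,e^{-q/2}.
\end{equation}

Let $\pi_0$ be the partial coupling which distributes the mass at each good point $x$ of $\alpha$ or $\beta$ according to the probability measure $n\eta_x$. Its marginals are dominated by $\alpha$ and $\beta$. Indeed, by (i), the balls $B(x,e_1(x))$ around good sample points are disjoint and contain no other good point. In addition, when $\beta=\mu$, \eqref{eq.sparse} shows that each $X_i$ receives mass at most $\frac1n$ from the good points of $\mu$.

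Let $\alpha'$ and $\beta'$ be what remains of $\alpha$ and $\beta$ after removing the marginals of $\pi_0$. They give no mass to good points. By (ii), nothing has been removed from $B_1$, so that Proposition~\ref{prop.interior} applies to them.

One more computation is needed. Let $\Phi(z)$ be $e^{-z}$, $(1-\frac zn)^n$ or $(1-z)_+$, and let $\iota=1$, $1$ or $\frac12$ accordingly. Use \eqref{eq.height}, \eqref{eq.ball} and the variable $z=e^{-u}V(t)$. Since $\Phi(z)\le e^{-z}$, dominated convergence gives, uniformly for $|t-q|\le q^{2/3}$,
\begin{equation}\label{eq.intensity}
n\int_S\Phi\Big(n\mu\big(B(x,t/R)\big)\Big)d\mu(x)\,=\,(\iota+o(1))\,\frac N{V(t)}\,.
\end{equation}
The same holds with $S\cap\{u>t-h\}$ in place of $S$, because in both cases the range of $z$ exhausts $(0,\infty)$. For all $0<t\le3q$, the left-hand side is at most $C\min(N,N/V(t))\lesssim Ne^{-t}$.

\begin{proof}[Proof of Theorem~\ref{thm.largep}]
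Take $q=p$. For $x\in S$ put
$$
J(x)\,=\,n\int\min\big(|x-y|,e_1(x)\big)^pd\eta_x(y).
$$
The cost of $\pi_0$ is $\mathcal C=\int_{\rm good}J\,d\alpha+\int_{\rm good}J\,d\beta$. For any coupling of $\alpha$ and $\beta$, almost every pair $(x,y)$ satisfies
$$
|x-y|^p\,\ge\,\min\big(|x-y|,e_1(x)\big)^p\,\one_{\{x\text{ good}\}}+\min\big(|x-y|,e_1(y)\big)^p\,\one_{\{y\text{ good}\}},
$$
since $|x-y|>10p/R$ when both points are good. Integrating, and using the definition of $\eta_x$, we find $\W_p^p(\alpha,\beta)\ge\mathcal C$.

In the other direction, complete $\pi_0$ by a coupling of $\alpha'$ and $\beta'$ which projects onto an optimal coupling of $\Pi_\#\alpha'$ and $\Pi_\#\beta'$. By \eqref{eq.lift} and the inequality $(s+t)^p\le(1+\frac1h)^ps^p+(1+h)^pt^p$,
\begin{equation}\label{eq.sandwich}
0\,\le\,\W_p^p(\alpha,\beta)-\mathcal C\,\le\,e^{h}\,\mathcal R+(2+2h)^p\zeta^p,
\end{equation}
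where $\mathcal R$ is the sum of the integrals of $\bar e^{\,p}$ over the points of $\alpha$ and of $\beta$ which are not good (including those outside $S$).

Both error terms are negligible. The last one has expectation at most $\frac Nn(C\sqrt p/R)^p=o(\Lambda)$. For $\mathcal R$, use \eqref{eq.good}, \eqref{eq.height} and the variable $t=Re_0=u+2h$:
$$
\E(\mathcal R)\,\lesssim\,\frac{Ne^{2h}}{nR^p}\int_0^\infty t^pe^{-t}\Big(e^{-p/2}+\one_{\{t\notin[\frac34p+2h,\,2p]\}}+2^p\,\one_{\{t>R\rho\}}\Big)dt\,\le\,e^{-cp}\Lambda.
$$
The second inequality follows from the Chernoff bounds for the Gamma law, since $h=o(p)$ and $p=o(R\rho)$.

As $J\le\bar e^{\,p}$, extending the integrals in $\mathcal C$ to all of $S$ changes them by at most $\mathcal R$. By independence of $\alpha$ and $\beta$, each of the two extended integrals has expectation
$$
\frac1{R^p}\int_0^{3p}p\,t^{p-1}\int_{S\cap\{u>t-h\}}\Phi\Big(n\mu\big(B(x,t/R)\big)\Big)d\mu(x)\,dt.
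$$
Here $\Phi(z)=(1-\frac zn)^n$ if the other measure is empirical, and $\Phi(z)=(1-z)_+$ if it is $\mu$. The range $|t-p|>p^{2/3}$ contributes at most $\frac{CN}{nR^p}\Gamma(p+1)e^{-cp^{1/3}}=o(\Lambda)$. On the remaining range $V(t)\sim(2\pi p)^{(d-1)/2}e^t$, and \eqref{eq.intensity} gives $(\iota+o(1))\Lambda$.

Therefore $\E(\mathcal C)\sim(\frac12+1)\Lambda$ if $\beta=\mu$, and $\E(\mathcal C)\sim2\Lambda$ if $\beta=\nu_n$. The theorem follows from \eqref{eq.sandwich}.
\end{proof}

\section{The case $p=\infty$}\label{sec.7}

We finally prove Theorem~\ref{thm.gumbel}. Use the construction of Section~\ref{sec.6} with $\beta=\nu_n$ and with $q$ defined by $V(q)=N$. Then $N\lesssim q^de^q$ and
\begin{equation}\label{eq.q}
q\,=\,(d-1)\log\log n-\tfrac{d-1}2\log\log\log n+\log\tfrac{c_d}2+o(1).
\end{equation}
In particular $q\to\infty$ and $q=o(R)$. Let $\mathcal H$ be the Hausdorff distance between the two samples. Let $\mathcal H_S$ be the largest distance from a sample point in $S$ to the other sample (zero if there is no such point). Clearly $\mathcal H_S\le\mathcal H\le\W_\infty(\mu_n,\nu_n)$.

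\medskip
\noindent\textbf{Construction of the matching.}
By \eqref{eq.height} and \eqref{eq.good}, the expected number of sample points of height at least $\frac34q$ which are not good is at most
$$
CN\big(e^{-2q}+e^{-3q/4}e^{-q/2}\big)\,\to\,0.
$$
By Proposition~\ref{prop.interior}, $\P(n^{1/q}\zeta>h/R)\le N(C/h)^q\to0$ as well. We work outside these two exceptional events.

The plan $\pi_0$ matches every point of height at least $\frac34q$ with its nearest neighbour in the other sample, at distance at most $\mathcal H_S$. By Birkhoff's theorem, $\W_q(\Pi_\#\alpha',\Pi_\#\beta')$ is attained by a bijection between the remaining points. Each pair $(x,y)$ of this bijection satisfies $|\Pi x-\Pi y|\le n^{1/q}\zeta\le h/R$, and also $\bar e(x),\bar e(y)\le(\frac34q+2h)/R$. By \eqref{eq.lift}, with probability tending to one,
\begin{equation}\label{eq.bottleneck}
\mathcal H_S\,\le\,\mathcal H\,\le\,\W_\infty(\mu_n,\nu_n)\,\le\,\max\Big(\mathcal H_S,\frac{\frac34q+4h}R\Big).
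\end{equation}

\medskip
\noindent\textbf{Study of $\mathcal H_S$.}
Fix $s\in\R$ and let $t=q+s$. The event $\{R\,\mathcal H_S\le t\}$ depends only on the sample points in $O=\{u>-q\}$, and $n\mu(O)^2\to0$ by \eqref{eq.height}. The total variation distance between the binomial law with parameters $(n,\mu(O))$ and the Poisson law of the same mean is at most $n\mu(O)^2$. We may thus replace the two samples in $O$ by independent Poisson processes with intensity $n\mu|_O$.

Condition on the points in $S$. With probability tending to one, they are more than $10q/R$ apart. The balls $B(x,t/R)$ around them are then disjoint, and the conditional probability of $\{R\,\mathcal H_S\le t\}$ is
$$
\prod_x\big(1-\omega(x)\big),\qquad\omega(x)=\exp\Big(-n\mu\big(B(x,t/R)\setminus S\big)\Big),
$$
the product being over the points of both processes in $S$. This product has expectation $\exp(-2n\int_S\omega\,d\mu)$. By \eqref{eq.sparse} and \eqref{eq.intensity}, $n\int_S\omega\,d\mu\sim V(q)/V(q+s)\to e^{-s}$. Hence
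$$
\P\big(R\,\mathcal H_S\le q+s\big)\,\to\,\exp(-2e^{-s}).
$$

In particular $R\,\mathcal H_S>\frac34q+4h$ with probability tending to one, and all the terms in \eqref{eq.bottleneck} are then equal. By \eqref{eq.R}, $q\,(\sqrt{2\log n}/R-1)\to0$, so that $R$ may be replaced by $\sqrt{2\log n}$ in the last limit. Together with \eqref{eq.q}, this proves Theorem~\ref{thm.gumbel}.

\end{document}
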